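# Online Spatial Reuse in General Known Interference Graphs: The Optimal Competitive Exponent Is 1/2

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station that manages device-to-device (D2D) links must assign resource blocks as requests arrive, preferably without disturbing earlier assignments. We ask how well this can be done when the interference graph on the $n$ devices is arbitrary but completely known in advance. For unit requirements and no departures, this is the known-graph online coloring problem of Bartal, Fiat and Leonardi (STOC 1996), who placed its competitive ratio between $\Omega(n^{0.207})$ and $O(\sqrt n)$. We close the gap in the exponent. Without reassignment, every randomized online algorithm has worst-case ratio at least $\sqrt n/\exp(O(\sqrt{\log n\log\log n}))$, even if no request departs and an arbitrary additive constant is allowed. For every fixed $\varepsilon>0$, $n^{1/2-\varepsilon}$ blocks can be forced on inputs that need only $O_\varepsilon(\log n)$. When requests may also depart, we show that the optimal ratio is $\sqrt n$ up to a polylogarithmic factor. With departures it can be $\Omega(n^{1/3})$ even when there are at most $n$ maximal interference-free sets.**

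## I. INTRODUCTION

Device-to-device (D2D) communication increases the capacity of a cell through spatial reuse: links that do not interfere may share a resource block (RB). Demand in a cell changes constantly, and moving an active link to another RB costs signaling. One would therefore like to assign RBs as requests arrive, never revise an assignment, and still use about as few RBs as an allocation planned in advance.

Kuhnle, Li and Thai [12] approached this goal through online set multicover. They assume that the base station knows the maximal interference-free sets (MIFSs) of the cell. For $n$ devices and $m$ MIFSs, they state a competitive ratio of $O(\log n\log m)$ when devices are only added. They evaluate removals by simulation.

This leaves two questions. First, an interference graph can have exponentially many MIFSs, and then $\log n\log m$ exceeds the trivial ratio $n$. How much is advance knowledge of the interference worth in that case? Second, does any polylogarithmic guarantee survive when devices leave?

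The first question leads to an old gap in online graph coloring. Bartal, Fiat and Leonardi [3] studied the model in which a graph is public and an adversary names some of its vertices one at a time. They proved a lower bound of $\Omega(n^{1-\log_4 3})$, with exponent about $0.2075$, and an upper bound of $O(\sqrt n)$. We know of no later improvement to either exponent.

The strong lower bounds for ordinary online coloring do not carry over to this model. Their adversaries choose the neighborhood of each new vertex from a huge family, and a public graph would need a vertex for each choice. Lower bounds for online set cover do not carry over either, because a coloring algorithm need not declare which MIFS an RB will eventually serve.

The contributions of this paper are the following. All concern arbitrary known interference graphs and algorithms that never reassign an RB. The lower bounds hold for randomized algorithms with unlimited computation, against an oblivious adversary.

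- For arrivals only, we prove a lower bound of $\sqrt n/\exp(O(\sqrt{\log n\log\log n}))$ on the competitive ratio, so the optimal exponent is $1/2$ (Theorem 2). For fixed $\varepsilon>0$, we force $n^{1/2-\varepsilon}$ RBs on inputs with optimum $O_\varepsilon(\log n)$ (Theorem 3). The same construction gives the optimal exponent $1/2$ for non-preemptive online independent set in a known graph (Corollary 2).
- For arrivals and departures, we prove a lower bound of $\Omega(\sqrt n/\log^{13}n)$ (Theorem 4). The known $O(\sqrt n)$ upper bound extends to this setting (Theorem 1), so the ratio is determined up to a polylogarithmic factor.
- With departures, the ratio is at least $n^{1/3}/4$ on a family of graphs with $m\le n$ (Theorem 5). Hence no guarantee that is polylogarithmic in $n$ and $m$ extends to removals.

Section II defines the model. Section III gives the algorithm and the lower bounds. Section IV discusses related work and the origins of the techniques, and Section V concludes.

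## II. MODEL AND PROBLEM DEFINITION

### A. Network Model

A cell is described by an *interference graph* $G$ on $n$ devices. A set of devices is *interference-free* if it is independent in $G$. The maximal such sets are the MIFSs, and $m$ denotes their number. This is the pairwise model used in the simulations of [12], except that we place no geometric restriction on $G$. The graph is fixed and known to the base station.

### B. Radio Resource

A *request* belongs to one device and needs one RB. It is *active* from its arrival until its departure, if it has one. The *requirement* of a device is its number of active requests. Two active requests must hold different RBs if they belong to the same device or to adjacent devices.

### C. Problem Definition

**Problem 1** (Online Spatial Reuse). *The graph $G$ is given in advance, and a sequence $\sigma$ of arrivals and departures is revealed one event at a time. Each arriving request must immediately receive an RB, which it keeps while active. The cost $\mathrm{ALG}(\sigma)$ is the largest number of RBs in use at one time.*

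Let $\mathrm{OPT}(\sigma)$ be the least cost achievable under the same rules when $\sigma$ is known. Let $\mathrm{OPT}^*(\sigma)\le \mathrm{OPT}(\sigma)$ be the least cost when reassignment is free. We prove the upper bound against $\mathrm{OPT}^*$ and the lower bounds against $\mathrm{OPT}$, so each holds for both benchmarks.

A sequence is *$b$-uniform* if every device that appears issues exactly $b$ requests, consecutively. The model of [3] is the case of 1-uniform sequences without departures.

*Remark.* In [12], an RB is tied to an MIFS when it is opened, and each MIFS receives at most one RB. Problem 1 imposes neither restriction. On 1-uniform sequences, the minimum cover of the active devices never has more than $\mathrm{OPT}$ sets. Our lower bounds with $b=1$ therefore apply to that formulation as well.

## III. SOLUTIONS

We first record an $O(\sqrt n)$-competitive algorithm. We then show that its exponent is optimal for arrivals alone, and sharpen the lower bound when departures are allowed.

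**Definition** (Competitive ratio). An online algorithm is *$c$-competitive* on $G$ if there is a constant $\beta$, which may depend on $G$, such that
$$\mathbb E[\mathrm{ALG}(\sigma)]\le c\cdot \mathrm{OPT}(\sigma)+\beta$$
for every fixed sequence $\sigma$.

Our lower bounds fix $G$ and produce, for every $b\ge1$, a $b$-uniform sequence with $\mathbb E[\mathrm{ALG}]\ge bA$ and $\mathrm{OPT}\le bK$, where $A$ and $K$ do not depend on $b$. Letting $b$ grow gives $c\ge A/K$, whatever $\beta$ is.

### A. An Online Algorithm

The bound $O(\sqrt n)$ for unit requirements and arrivals is due to [3]. We include the standard greedy argument to check that it also handles general requirements and departures.

**Algorithm 1:** Allocation from fixed pools.

```
W := the set of all devices; g := 0
while W contains an interference-free set I with |I| ≥ √n do
    g := g + 1; I_g := I; W := W − I
Reserve disjoint ordered pools of RBs P_0, P_1, ..., P_g
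when a request of device v arrives do
    if v ∈ I_i then assign the first RB of P_i not held by v
    else assign the first RB of P_0 not in use
```

**Theorem 1.** *On every graph and every sequence of arrivals and departures, Algorithm 1 is feasible and has cost at most $2\sqrt n\cdot\mathrm{OPT}^*$.*

*Proof.* For $i\ge1$, the users of an RB in $P_i$ are distinct devices of $I_i$. An RB in $P_0$ has one user at a time. So the allocation is feasible.

No requirement exceeds $\mathrm{OPT}^*$, so each of the $g\le\sqrt n$ pools $P_1,\dots,P_g$ uses at most $\mathrm{OPT}^*$ RBs. In any feasible allocation, one RB serves fewer than $\sqrt n$ requests from the final set $W$. Hence at most $\sqrt n\cdot \mathrm{OPT}^*$ such requests are active at once, which bounds the use of $P_0$. □

Given the list of MIFSs, the preprocessing takes time polynomial in $n$ and $m$.

### B. Arrivals Only

We place the devices at the leaves of a tree. At each node that it visits, the input visits $M$ of the $MR$ children, chosen at random. Each device interferes with a $1/R$ fraction of the subtrees that might be visited after it.

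When $R\ge M$, few of those subtrees are actually visited, and an offline allocation can work around them. An online algorithm does not know which ones will be visited. Once about $R\log n$ devices below a node share an RB, together they exclude it from almost all later children of that node. Each level of the tree thus multiplies the number of requests by $M$, but multiplies the reuse of an RB by only $O(\log n)$.

Fix integers $d,h\ge1$ and $M,R\ge2$, and an integer $n\ge (MR)^d$, such that
$$M^d\left(\frac{edM}{hR}\right)^{h}\le\frac18. \tag{1}$$
Define
$$u=\lceil 3R\ln n\rceil,\qquad f=2R(5\ln n)^d,\qquad \kappa=\bigl(e(1+h/d)\bigr)^d .$$

*1) The Graph and the Input:* A *node* is a word of length at most $d$ over the alphabet $[M]\times[R]$. Its *height* is $d$ minus its length. The children of a node $z$ of positive height are the words $z(s,r)$. We call $s$ the *slot* of this child and $r$ its *variant*. The devices are the words of length $d$, and a device is *below* each of its prefixes. We add isolated devices, which never issue requests, to bring the total to $n$.

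A node $z(s',r')$ is *eligible* for a device $x$ if $x$ has a prefix $z(s,r)$ with $s<s'$. Each device will have a set of *targets* among its eligible nodes.

The targets determine $G$ as follows. Let $x\neq y$ have longest common prefix $z$. Suppose that $x$ is below $z(s,r)$ and $y$ is below $z(s',r')$, with $s\le s'$.

- If $s<s'$, then $x$ and $y$ are adjacent exactly when $z(s',r')$ is a target of $x$.
- If $s=s'$, then $x$ and $y$ are adjacent.

In particular, a device is adjacent to every device below any of its targets.

The input is generated by calling Algorithm 2 on the empty word, with independent random choices.

**Algorithm 2:** PRESENT$(z)$.

```
if z is a device then
    issue b requests of z
else
    for s = 1, ..., M do
        draw r uniformly from [R]
        PRESENT(z(s,r))
```

An outcome of the random choices is a *run*. A node is *visited* if PRESENT is called on it. Every run visits $M^d$ devices. A run is *good* if each visited device has at most $h$ visited targets.

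**Lemma 1.** *The targets can be chosen so that both of the following hold.*

(A) *Let $z$ be a node of positive height and $s$ a slot. Let $U$ be a set of $u$ devices lying below children of $z$ with slots at most $s$. Then fewer than $u$ children of $z$ with slots greater than $s$ are targeted by no member of $U$.*

(B) *The run is good with probability at least $3/4$.*

*Proof.* For each device, make each eligible node a target independently with probability $1/R$.

If (A) fails, there are a set $U$ of $u$ devices and a set $W$ of $u$ nodes such that every node of $W$ is eligible for every device of $U$ and is a target of none. There are at most $2n$ nodes, hence at most $n^u(2n)^u$ candidate pairs $(U,W)$. A given pair has this property with probability at most
$$(1-1/R)^{u^2}\le e^{-u^2/R}\le n^{-3u}.$$
Since $n\ge4$ and $u\ge 2$, property (A) fails with probability at most $(2/n)^u<1/2$.

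For (B), first fix a run. A visited device has at most $dM$ visited eligible nodes. The probability that at least $h$ of them are its targets is at most
$$\binom{dM}{h}R^{-h}\le \left(\frac{edM}{hR}\right)^h.$$
By (1) and a union bound, the fixed run is bad with probability at most $1/8$ over the targets. Averaging over runs and applying Markov's inequality, (B) fails with probability at most $1/2$. Thus (A) and (B) hold together with positive probability. □

Fix such targets. From now on $G$ is a fixed graph, and the algorithm may know both $G$ and Algorithm 2.

*2) The Offline Solution:*

**Lemma 2.** *For each good run, there is a distribution on independent sets of visited devices that includes each visited device with probability at least $1/\kappa$. Consequently, the sequence generated by a good run has*
$$\mathrm{OPT}\le\lceil\kappa(2b+8\ln n)\rceil .$$

*Proof.* Mark each visited node other than the root independently with probability $p=d/(d+h)$. Put a visited device $x$ in $I$ if all $d$ of its nonempty prefixes are marked and none of its visited targets is marked.

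Only one child is visited in each slot, so two visited devices branch apart in different slots. If they are adjacent, some prefix of the later device is a visited target of the earlier one. They cannot then both belong to $I$. So $I$ is independent.

No target of $x$ is a prefix of $x$, and $x$ has at most $h$ visited targets. Hence
$$\Pr[x\in I]\ge p^d(1-p)^h=(1+h/d)^{-d}(1+d/h)^{-h}\ge 1/\kappa .$$

Now draw $\lceil\kappa(2b+8\ln n)\rceil$ such sets independently and give each its own RB. The number of sets containing a given visited device is binomial with mean $\mu\ge 2b+8\ln n$. By Chernoff's bound, it is less than $\mu/2$ with probability at most $e^{-\mu/8}<1/n$. So in some outcome, every visited device lies in at least $b$ of the sets. □

*3) The Online Reuse of One RB:* A *selection rule* is a deterministic procedure that irrevocably accepts or rejects each device when it is visited, using only the input so far. The accepted devices must form an independent set.

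**Lemma 3.** *Every selection rule accepts at most $f$ devices in expectation over the run.*

*Proof.* The *history* at a given moment is the list of variants drawn so far. It determines all decisions made so far, and later draws are independent of it. A *checkpoint* of a call PRESENT$(z)$ is either the start of the call or the moment just after a decision on a device below $z$. Define
$$g_0=1,\qquad g_j=u+\left(1+\frac uR\right)g_{j-1}. \tag{2}$$

*Claim 1.* Let $z$ have height $j$. Conditioned on the history at any checkpoint of PRESENT$(z)$, the expected number of devices below $z$ accepted after that checkpoint is at most $g_j$.

*Proof.* We use induction on $j$. For $j=0$ there is only one device. Let $j\ge1$, and fix a checkpoint and its history.

The first $u$ further acceptances below $z$ contribute at most $u$. If the $u$-th occurs, let $\tau$ be the moment just after it, and condition on the history at $\tau$. This history determines the set $U$ of those $u$ devices and the slot $s$ of the child of $z$ currently being visited. All of $U$ lies below children with slots at most $s$. Acceptances below $z$ after $\tau$ are of three kinds.

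(a) *Below the current child.* The moment $\tau$ is a checkpoint of the call on that child. By induction, the expected number of these acceptances is at most $g_{j-1}$.

(b) *Below a later child targeted by some $x\in U$.* Every device there is adjacent to the accepted device $x$, so there are none.

(c) *Below any other child with slot greater than $s$.* By (A), there are fewer than $u$ such children, and they are determined by the history at $\tau$. The variants for slots greater than $s$ have not yet been drawn, so each such child is visited with conditional probability $1/R$. If it is visited, the induction hypothesis applies at the start of its call. These children contribute at most $(u/R)g_{j-1}$ in expectation.

The total is at most $u+g_{j-1}+(u/R)g_{j-1}=g_j$. □

Recurrence (2) can be written as $g_j+R=(1+u/R)(g_{j-1}+R)$. Also $1+u/R\le 3\ln n+3/2\le 5\ln n$. Therefore
$$g_d\le (R+1)(5\ln n)^d\le f .$$
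Applying Claim 1 at the start of the run proves the lemma. □

*4) The Lower Bound:*

**Lemma 4.** *For every $b\ge1$ and every randomized online algorithm on $G$, some good run generates a sequence with $\mathbb E[\mathrm{ALG}]\ge bM^d/(8f)$.*

*Proof.* First take a deterministic algorithm, and number its RBs in order of first use. For each $c$, accepting exactly the devices that receive RB $c$ is a selection rule. By Lemma 3, the number $X_c$ of these devices satisfies $\mathbb E[X_c]\le f$.

Let $K=\lfloor bM^d/(2f)\rfloor$. Each visited device holds $b$ distinct RBs, and nothing departs. So $\mathrm{ALG}\le K$ implies $\sum_{c\le K}X_c=bM^d$. By Markov's inequality,
$$\Pr[\mathrm{ALG}\le K]\le \frac{Kf}{bM^d}\le\frac12 .$$
By (B), with probability at least $1/4$ the run is good and $\mathrm{ALG}\ge K+1$. Hence
$$\mathbb E[\mathrm{ALG}\cdot\mathbf 1_{\text{good}}]\ge \frac{K+1}{4}\ge\frac{bM^d}{8f}.$$

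For a randomized algorithm, this inequality holds for each setting of its random bits, and so also on average. Goodness does not depend on the algorithm. Some fixed good run therefore has the claimed expected cost. □

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$, with $\Lambda(n)=\exp(C\sqrt{\ln n\ln\ln n})$. There is a graph on $n$ devices on which, for every $b\ge1$ and every randomized online algorithm, some $b$-uniform sequence without departures has*
$$\mathrm{OPT}\le b\,\Lambda(n)\qquad\text{and}\qquad \mathbb E[\mathrm{ALG}]\ge \frac{b\sqrt n}{\Lambda(n)} .$$
*In particular, no algorithm on this graph has competitive ratio below $\sqrt n/\Lambda(n)^2=n^{1/2-o(1)}$.*

*Proof.* Take
$$d=\left\lceil\sqrt{\ln n/\ln\ln n}\right\rceil,\qquad M=R=\lfloor n^{1/(2d)}\rfloor,\qquad h=\lceil3\log_2 n\rceil .$$
For large $n$ we have $M\ge2$ and $h\ge 2ed$. The left side of (1) is then at most $\sqrt n\,2^{-h}\le 1/8$.

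Both $\ln R$ and $d\ln\ln n$ are $O(\sqrt{\ln n\ln\ln n})$, and hence so are $\ln f$ and $\ln\kappa$. Moreover, $M^d\ge\sqrt n/2^d$. The result follows from Lemmas 2 and 4. □

A different choice of parameters makes the optimum much smaller.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following holds for all sufficiently large $n$. There is a graph on $n$ devices on which, for every $b\ge1$ and every randomized online algorithm, some $b$-uniform sequence without departures has*
$$\mathrm{OPT}\le C_\varepsilon(b+\ln n)\qquad\text{and}\qquad \mathbb E[\mathrm{ALG}]\ge b\,n^{1/2-\varepsilon}.$$

*Proof.* Fix $d\ge3$ with $(d^2-d-1)/(2d^2+d)>1/2-\varepsilon$. Take
$$a=\lfloor n^{1/(2d^2+d)}\rfloor,\qquad M=a^d,\qquad R=a^{d+1},\qquad h=d^2+1 .$$
Then $(MR)^d\le n$. Since $ed\le h$, the left side of (1) is at most $a^{d^2-h}=1/a$, which is at most $1/8$ for large $n$.

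The value $\kappa$ depends only on $d$. For large $n$,
$$\frac{M^d}{8f}=\frac{a^{d^2-d-1}}{16(5\ln n)^d}\ge n^{1/2-\varepsilon}.$$
Lemmas 2 and 4 complete the proof. □

*Remark.* In our construction, two devices with the same sequence of slots are adjacent. The graph of Theorem 2 thus has $m\le (R^d+1)^{M^d}\le n^{\sqrt n}$, and the ratio on it is at least $(\ln m)^{1-o(1)}$. The factor $\log m$ in guarantees obtained from set cover therefore cannot be replaced by $(\log m)^{1-\delta}$ for any fixed $\delta>0$, even for algorithms that never commit an RB to an MIFS.

*5) Consequences:* The lower bound is also nearly tight for more heavily loaded cells.

**Corollary 1.** *Let $n$ be sufficiently large and let $k$ be given, with $\Lambda(n)\le k\le n$. Consider 1-uniform sequences without departures that have $\mathrm{OPT}\le k$. On every graph with $n$ devices, $2\sqrt{nk}$ RBs suffice online. On some such graph, every randomized online algorithm uses at least $\sqrt{nk}/(2\Lambda(n)^{3/2})$ RBs in expectation on one of these sequences.*

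*Proof.* For the upper bound, run Algorithm 1 with threshold $\sqrt{n/k}$ in place of $\sqrt n$. There are at most $\sqrt{nk}$ groups, each using one RB, and $P_0$ uses at most $k\sqrt{n/k}$ RBs.

For the lower bound, let $\Lambda=\Lambda(n)$, $w=\lfloor k/\Lambda\rfloor$ and $n'=\lfloor n/w\rfloor$. Then $n'\ge\lfloor\Lambda\rfloor$ is large and $\Lambda(n')\le\Lambda$. Take $w$ copies of the graph of Theorem 2 on $n'$ devices, join all pairs from different copies, and pad with isolated devices.

Treat the copies in turn. Once the sequences for earlier copies are fixed, the algorithm acts on the next copy as a randomized online algorithm, and Theorem 2 supplies a sequence for it. The optimum is at most $w\Lambda\le k$. Different copies use disjoint RBs, so the expected cost is at least $w\sqrt{n'}/\Lambda$. Finally, $n'\ge n/(2w)$ and $w\ge k/(2\Lambda)$. □

In the *online independent set* problem on a known graph, there is a single RB. Each device arrives at most once and is accepted or rejected irrevocably, and the accepted set must be independent. An algorithm has ratio $c$ if, on every input, it accepts in expectation at least a $1/c$ fraction of the offline maximum.

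**Corollary 2.** *The optimal randomized ratio for this problem, in the worst case over known $n$-vertex graphs, lies between $\sqrt n/\exp(O(\sqrt{\log n\log\log n}))$ and $2\sqrt n$.*

*Proof.* Use the parameters of Theorem 2. By (B) and Lemma 2, the expected offline maximum over the run is at least $3M^d/(4\kappa)$. By Lemma 3, an online algorithm accepts at most $f$ devices in expectation. Its ratio is therefore at least $3M^d/(4\kappa f)$, which has the stated form.

For the upper bound, form the groups of Algorithm 1. With probability $1/2$, accept only the first arrival. Otherwise, accept all arrivals from one uniformly random group, if there is any group. On a nonempty input with $N$ arrivals inside the groups, the expected gain is at least $(1+N/\sqrt n)/2$, while the maximum is at most $N+\sqrt n$. □

### C. Arrivals and Departures

Departures allow a sharper bound by a different construction. The adversary fills a small graph and then removes everything outside a random independent set. What remains is cheap to allocate offline, but it still occupies many of the algorithm's RBs. To iterate this step without accumulating a large loss, we need a base graph in which a given RB rarely appears twice in the retained set.

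*1) The Base Graph:* Let $q$ be prime and $\Theta\subseteq\mathbb F_q$. A *$\Theta$-line* is a line in $\mathbb F_q^2$ whose slope belongs to $\Theta$. Let $Q$ be the graph on $\mathbb F_q^2$ in which two distinct points are adjacent unless they lie on a common $\Theta$-line. Every $\Theta$-line is independent in $Q$.

**Lemma 5.** *Let $t\ge3$ and let $q>2t^6$ be prime. There is a set $\Theta$ of $t$ slopes such that every independent set $I$ of $Q$ meets at least $(t-2)|I|$ of the $tq$ $\Theta$-lines.*

*Proof.* A *quadrangle* is a set of four points, no three of them collinear. Its *sides* are the six lines through pairs of its points. We first choose $\Theta$ so that no quadrangle has six $\Theta$-lines as sides. This uses two facts.

First, every quadrangle $ABCD$ has a side parallel to none of the other five. Sides through a common point of the quadrangle are not parallel, so it suffices to show that the three pairs of opposite sides are not all parallel. Place $A$ at the origin. If $AB\parallel CD$ and $AC\parallel BD$, then $D=B+C$. Since $q$ is odd, $\det(B+C,\,C-B)=2\det(B,C)\ne0$, so $AD$ is not parallel to $BC$.

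Second, the slopes of $AB,AC,BC,BD,CD$ determine the slope of $AD$. Given two quadrangles that agree on these five slopes, a map $x\mapsto\lambda x+w$ with $\lambda\neq0$ matches their points $A$ and $B$. This map preserves slopes. It therefore matches their points $C$, and then their points $D$, since each is the intersection of two nonparallel lines already matched.

Draw $\theta_1,\dots,\theta_t$ independently and uniformly from $\mathbb F_q$. Consider an assignment of indices from $[t]$ to the six sides in which the index of $AD$ is used only once. By the second fact, a quadrangle with the corresponding slopes exists with probability at most $1/q$. There are at most $t^6$ assignments, and $(t^6+\binom t2)/q<1$. So we can choose distinct $\theta_i$ for which no such assignment is realized. By the first fact, after relabeling points, $\Theta=\{\theta_1,\dots,\theta_t\}$ has the required property.

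An independent set $I$ of $Q$ now contains no quadrangle. It follows that all but at most one of its points lie on a single line $\ell_0$. To see this, suppose $A,B,C\in I$ are not collinear. Every other point of $I$ must lie on one of the lines $AB$, $AC$, $BC$. If two such points lay on different ones of these lines, say $P$ on $AB$ and $P'$ on $AC$, then $B,C,P,P'$ would be a quadrangle. So they all lie on the same one.

Each point lies on $t$ $\Theta$-lines. The number of $\Theta$-lines meeting $I$ is therefore
$$t|I|-\sum_{\ell}\bigl(|\ell\cap I|-1\bigr),$$
where the sum ranges over those lines. The line $\ell_0$ contributes at most $|I|$ to the sum. Any other line with a positive contribution joins the exceptional point to one point of $I\cap\ell_0$ and contributes $1$. There are at most $|I|$ such lines, so the sum is at most $2|I|$. □

*2) The Lower Bound:*

**Theorem 4.** *For all sufficiently large $n$, there is a graph on $n$ devices on which, for every $b\ge1$ and every randomized online algorithm, some $b$-uniform sequence with departures has*
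$$\mathrm{OPT}=O(b\log^7n)\qquad\text{and}\qquad\mathbb E[\mathrm{ALG}]=\Omega(b\sqrt n/\log^6n).$$
*Thus the optimal competitive ratio for Problem 1, in the worst case over graphs, lies between $\Omega(\sqrt n/\log^{13}n)$ and $2\sqrt n$.*

*Proof.* Let $t=4\lceil\ln n\rceil$. By Bertrand's postulate there is a prime $q$ with $2t^6<q\le4t^6$. Take $Q$ from Lemma 5, and put $d=\lfloor\ln n/(2\ln q)\rfloor$. Then $\sqrt n/q\le q^d\le\sqrt n$ and $d\le t/4$.

Nodes are now words of length at most $d$ over $\mathbb F_q^2$, and devices are words of length $d$. Two devices are adjacent if their letters at the first position where they differ are adjacent in $Q$. Pad with isolated devices to reach $n$. Generate the input by calling Algorithm 3 on the empty word.

**Algorithm 3:** FILL$(z)$.

```
if z is a device then
    issue b requests of z
else
    for each point P of the plane, in a fixed order, do
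        FILL(zP)
    draw a Θ-line ℓ uniformly at random
    for each point P not on ℓ do
        all active requests below zP depart
```

The *survivors* of $z$ are the devices below $z$ that are active when FILL$(z)$ returns. By induction on the height, they form an independent set. Let $\Gamma(z)$ be the set of RBs that they hold.

*Claim 2.* If $z$ has height $j$, then $\mathbb E|\Gamma(z)|\ge b\,\bigl(q(1-2/t)\bigr)^j$. The expectation is over both the input and the algorithm.

*Proof.* For $j=0$ we have $|\Gamma(z)|=b$. For $j\ge1$, consider the moment just before $\ell$ is drawn. The survivors of every child $zP$ are active, and they still hold $\Gamma(zP)$ because there is no reassignment.

For an RB $c$, let $I_c=\{P: c\in\Gamma(zP)\}$. If $P$ and $P'$ are adjacent in $Q$, then every device below $zP$ is adjacent to every device below $zP'$. So $I_c$ is independent in $Q$.

The RB $c$ belongs to $\Gamma(z)$ exactly when $\ell$ meets $I_c$. The line $\ell$ is independent of the past, so Lemma 5 shows that the conditional expectation of $|\Gamma(z)|$ is at least
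$$\sum_c\frac{(t-2)|I_c|}{tq}=\frac{1-2/t}{q}\sum_P|\Gamma(zP)| .$$
Take expectations and apply the induction hypothesis to each of the $q^2$ children. □

*Claim 3.* Every generated sequence has $\mathrm{OPT}\le b(dq+1)$.

*Proof.* Partition the plane into parallel $\Theta$-lines $\ell_1,\dots,\ell_q$. Reserve disjoint palettes of $b$ RBs, one for each pair $(j,i)\in[d]\times[q]$ and one more. The survivors of the root are independent and use the extra palette.

Every other requesting device departs at the end of some call FILL$(z)$. If $z$ has height $j$ and the device is below $zP$ with $P\in\ell_i$, give it palette $(j,i)$. This device is active only during that call, and it is a survivor of $zP$.

Calls of the same height do not overlap in time. So two simultaneously active devices with palette $(j,i)$ are survivors of children $zP$ and $zP'$ of the same node, with $P,P'\in\ell_i$. If $P=P'$, they are nonadjacent because the survivors of a node are independent. If $P\neq P'$, they are nonadjacent because $\ell_i$ is independent in $Q$. □

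Since $(1-2/t)^d\ge1-2d/t\ge1/2$, Claim 2 gives expected cost at least $bq^d/2\ge b\sqrt n/(2q)$. The input distribution does not depend on the algorithm's choices, so some fixed sequence attains this expectation. Claim 3 and the estimates $q=O(\log^6n)$ and $d=O(\log n)$ give the lower bound. The upper bound is Theorem 1. □

*3) Few Interference-Free Sets:* One level of the same idea shows that a small number of MIFSs does not protect against departures.

**Theorem 5.** *For every integer $q\ge2$, there is a graph with $n=q^3$ devices and $m=2q^2\le n$ MIFSs on which, for every $b\ge1$ and every randomized online algorithm, some $b$-uniform sequence with departures has $\mathrm{OPT}\le2bq$ and $\mathbb E[\mathrm{ALG}]\ge bq^2/2$. The competitive ratio on this graph is at least $n^{1/3}/4$.*

*Proof.* Take $q$ disjoint $q\times q$ grids. Two distinct devices are nonadjacent exactly when they share a row or a column of one grid. The MIFSs are the $2q^2$ rows and columns.

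Treat the grids in turn. Every device of the current grid issues $b$ requests. Then one of its $2q$ rows and columns is drawn uniformly, and all requests in that grid outside it depart.

Just before the draw, let $I_c$ be the set of devices of this grid that hold RB $c$. Then $\sum_c|I_c|=bq^2$. Each $I_c$ lies in a row or a column, so it meets $|I_c|$ lines of the other direction. The grid therefore retains at least $\sum_c|I_c|/(2q)=bq/2$ RBs in expectation. Different grids retain disjoint RBs, so the expected final cost is at least $bq^2/2$, and some fixed sequence attains it.

Offline, give the retained line of each grid its own palette of $b$ RBs. For the departing devices, use one further palette per row, and reuse these $q$ palettes in every grid. This takes $2bq$ RBs. □

## IV. RELATED WORK

Lee et al. [13] used set multicover to allocate RBs to D2D links, and Kuhnle, Li and Thai [12] made that approach online. Their guarantee follows the line of the $O(\log n\log m)$-competitive set cover algorithm of Alon et al. [1]. Online frequency allocation has also been studied on special known graphs, including hexagonal [4] and bipartite [5] graphs, where the competitive ratio is constant.

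The closest work is that of Bartal, Fiat and Leonardi [3], who introduced the known-graph model for coloring and for induced subgraph problems. Milans and Wigal [15] compare it with related models. Theorem 2 raises the exponent of the coloring lower bound of [3] from $1-\log_43$ to the optimal $1/2$. We claim no novelty for the idea of Algorithm 1, which also resembles greedy universal set cover [10].

When the graph is unknown, the competitive ratio on $N$ presented vertices is $\Omega(N/\log^2N)$ for randomized algorithms [9] and $\Omega(N/\log N)$ for deterministic ones [11]. Halldórsson [8] obtained the former bound when the graph is known only up to isomorphism. In that model the identity of an arriving vertex is hidden. In ours it is revealed, as it is to a base station.

Section III-B builds on an idea from recent lower bounds for unknown three-colorable graphs. Li [14] reserves private copies of a color for future neighbors. Faghfoor Maghrebi [7] joins whole blocks of new vertices to a few randomly chosen earlier ones, which blocks heavily used colors while keeping the chromatic number low. Our targets play the same role as those earlier vertices. The single-graph results of [7] are in the model of [8] and rely on hidden identities.

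Section III-B adds two things to this idea. One is a nested construction in which all of the adversary's choices fit into a public graph whose size is about the square of the number of requesting devices. The other is the recurrence of Lemma 3, which loses only a logarithmic factor per level. Property (A) is a standard dispersion property of random bipartite graphs, and the marking in Lemma 2 adapts the random construction of cover-free families [6].

In Section III-C, the recursive substitution of a base graph into itself follows [3]. The use of departures to leave an online algorithm in a bad state is familiar from load balancing with temporary tasks [2].

## V. CONCLUSIONS

We studied RB allocation without reassignment in an arbitrary interference graph that is known in advance. The optimal competitive exponent is $1/2$, with or without departures and with or without randomization. With departures, the ratio is determined up to a polylogarithmic factor, and it remains polynomial even when there are few MIFSs.

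Our hard graphs are combinatorial, and we do not claim that they arise from devices in the plane. They show that a guarantee of $n^{1/2-\varepsilon}$ requires an additional assumption, such as geometry, a model of the traffic, or some reassignment. Two quantitative questions remain open: whether the factor $\exp(O(\sqrt{\log n\log\log n}))$ in Theorem 2 can be made polylogarithmic, and which exponent between $1/3$ and $1/2$ is correct with departures when $m$ is polynomial in $n$.

## REFERENCES

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor, "The online set cover problem," *SIAM J. Comput.*, vol. 39, pp. 361–370, 2009.

[2] Y. Azar, A. Z. Broder and A. R. Karlin, "On-line load balancing," *Theoret. Comput. Sci.*, vol. 130, pp. 73–84, 1994.

[3] Y. Bartal, A. Fiat and S. Leonardi, "Lower bounds for on-line graph problems with application to on-line circuit and optical routing," *SIAM J. Comput.*, vol. 36, pp. 354–393, 2006. Preliminary version in *Proc. STOC*, 1996.

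[4] J. W.-T. Chan, F. Y. L. Chin, D. Ye and Y. Zhang, "Absolute and asymptotic bounds for online frequency allocation in cellular networks," *Algorithmica*, vol. 58, pp. 498–515, 2010.

[5] M. Chrobak, Ł. Jeż and J. Sgall, "Better bounds for incremental frequency allocation in bipartite graphs," arXiv:1102.3393, 2011.

[6] P. Erdős, P. Frankl and Z. Füredi, "Families of finite sets in which no set is covered by the union of $r$ others," *Israel J. Math.*, vol. 51, pp. 79–89, 1985.

[7] S. Faghfoor Maghrebi, "An $n^{1/O(\log^* n)}$ lower bound for online coloring of $k$-colorable graphs," arXiv:2611.29672, 2026.

[8] M. M. Halldórsson, "Online coloring known graphs," *Electron. J. Combin.*, vol. 7, R7, 2000.

[9] M. M. Halldórsson and M. Szegedy, "Lower bounds for on-line graph coloring," *Theoret. Comput. Sci.*, vol. 130, pp. 163–174, 1994.

[10] L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram, "Universal approximations for TSP, Steiner tree, and set cover," *Proc. STOC*, 2005.

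[11] K. Kawarabayashi, H. Yoneda and M. Yoneda, "Online graph coloring: Competitive ratios separating randomized and deterministic algorithms," arXiv:2611.14513, 2026.

[12] A. Kuhnle, X. Li and M. T. Thai, "Online algorithms for optimal resource management in dynamic D2D communications," *Proc. 10th Int. Conf. on Mobile Ad-hoc and Sensor Networks*, 2014.

[13] D. H. Lee, K. W. Choi, W. S. Jeon and D. G. Jeong, "Resource allocation scheme for device-to-device communication for maximizing spatial reuse," *Proc. IEEE WCNC*, 2013.

[14] Y. Li, "New bounds for online coloring three-colorable graphs," arXiv:2610.41516, 2026.

[15] K. G. Milans and M. C. Wigal, "Online coloring a token graph," arXiv:1712.08699, 2017.
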